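# Limits of Decentralized Small-Signal Certificates for Grid-Forming Droop Control under Plug-and-Play Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized certificates for grid-forming converters promise plug-and-play operation, but what they establish is the stability of each fixed configuration. We ask whether they can be strengthened to cover sequences of disconnections and reconnections. We use the small-signal model of filtered droop control at zero power flow, with ideal inner loops and breakers and with dynamic lines of uniform R/X ratio. A converter reconnects with its states set to the angle, frequency and voltage magnitude of its bus. For any two tunings whose filter time constants differ, any positive droop gains, and any dwell time, we construct a radial network and a periodic schedule with that dwell time under which the state grows exponentially. Conversely, explicit local conditions give exponential stability under arbitrary switching if the filters are common, or if the synchronization offsets are kept outside the filters and released at common rates. For the decoupled quasi-stationary network model with heterogeneous active power filters, we find the exact limit on the frequency droop gain: the largest gain combined with the slowest filter must be at least critically damped.

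## I. Introduction

A power system with many converters cannot be analyzed again whenever a device joins or leaves. This has motivated stability conditions that each device can check from its own parameters and a few network data [1]–[5]. Such conditions are candidates for future grid codes.

For grid-forming (GFM) droop control, Häberle, He, Huang, Dörfler and Low [1] obtained explicit tuning rules that include line dynamics and the coupling of frequency and voltage. Each converter may choose its own gains and filter time constants. Removing a converter only lowers the Kron-reduced self susceptances of the others, so the rules remain satisfied, and [1] concludes that they ensure stability during disconnection and reconnection. This argument shows that every configuration is certified. It does not address a system that keeps moving between configurations.

In this paper, we show that no choice of tuning rule closes this gap while keeping heterogeneous filters. We work with the linearized droop model at zero power flow, with a uniform R/X ratio $\rho$ and ideal events. Our results are the following.

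1. Suppose that converters synchronize by setting their controller states to the bus values. Then any two tunings with different filters can be destabilized by plug-and-play events on some radial network. This holds however small the gains, however close the time constants, and however long the prescribed time between events (Theorem 1).
2. Explicit local conditions give exponential stability for all schedules if the filters are common. They also cover heterogeneous filters after a change of the synchronization logic that leaves every transfer function unchanged (Theorem 2).
3. In the decoupled quasi-stationary model, fixed configurations need no tuning condition [1, Cor. 1]. Under switching with at least two active power filters, the exact condition is $4\hat\alpha\hat\tau\le 1+\rho^2$, where $\hat\alpha$ and $\hat\tau$ are the limits on the normalized gain and time constant (Theorem 3).

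Recent certificates improve on [1] through dynamic multipliers [6], black-box device models [7], more flexible quadratic constraints [8], and more general bus dynamics [9]. To our knowledge, these results concern the time-invariant system of one configuration, as do plug-and-play designs such as [10]. Theorem 1 applies to whatever set of parameters any method certifies for the converter model used here. Switching has been studied for power grids with switching equilibria [11] and for open multi-agent systems [12]. We know of no earlier result that rules out all heterogeneous droop tuning rules.

Several ideas that we use are classical. Switching between stable systems can destabilize, and a system-dependent dwell time prevents this [13]. Stability under switching depends on controller realizations and resets [14], and decaying offsets are a familiar means of bumpless transfer. Periodic coupling can excite second-order consensus networks [15], which is close to our three-bus example. Amplification along a chain is the subject of string stability [16]. The sufficiency part of Theorem 3 combines the max–min argument of [17] with a standard change of variables for second-order consensus.

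Section II collects two lemmas, and Section III gives the switched power system model. Section IV presents the conditions, the main results, and the proofs of Theorems 1 and 2. Section V contains two case studies, and Section VI concludes. The remaining proofs are in the appendices.

## II. Foundations

### A. Preliminaries

We write $\mathrm j$ for the imaginary unit, $|\cdot|$ for the maximum norm, and $\hat y(s)$ for the Laplace transform of a signal $y(t)$. Let $B$ be the Laplacian of a connected graph on $n\ge2$ buses with weights $b_{ij}\ge0$, and let $b_i=\sum_{j\ne i}b_{ij}$. We use the semi-inner product $\langle y,z\rangle=y^\top Bz$ and the seminorm $\|y\|=\langle y,y\rangle^{1/2}$.

### B. Harmonic Extension

For a nonempty set $S$ of buses, let
$$\mathcal H_S=\{y\in\mathbb R^n:(By)_i=0\text{ for all }i\notin S\}.$$
The following facts underlie Kron reduction [18].

**Lemma 1.** *For every $y\in\mathbb R^n$, exactly one vector $\Pi_Sy\in\mathcal H_S$ agrees with $y$ on $S$. Moreover:*

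- *(i) each entry of $\Pi_Sy$ is a convex combination of the $y_i$, $i\in S$, with weights independent of $y$;*
- *(ii) $\|\Pi_Sy\|\le\|y\|$;*
- *(iii) $\|y\|^2\le2\sum_{i\in S}b_iy_i^2$ for all $y\in\mathcal H_S$.*

*Proof.* The principal submatrix of $B$ on the complement of $S$ is a nonsingular M-matrix, and the rows of $B$ sum to zero. This gives existence, uniqueness and (i). The vector $y-\Pi_Sy$ vanishes on $S$ and $B\Pi_Sy$ vanishes off $S$. Thus $\langle y-\Pi_Sy,\Pi_Sy\rangle=0$, which gives (ii). For (iii), apply (ii) to the vector that equals $y$ on $S$ and zero elsewhere, and use $B\preceq2\,\mathrm{diag}(b_i)$. ∎

### C. Dissipation in First-Order Filters

**Lemma 2.** *Let $\alpha,\tau,\sigma>0$, let $\tau\dot w+w=\alpha u$, and put*
$$a=\sigma\dot w+w,\qquad D=au-\frac{d}{dt}\,\frac{|\tau-\sigma|}{2\alpha}w^2 .$$
*Then $\alpha\min(1,\sigma/\tau)\,u^2\le D$ and $a^2\le\alpha\max(1,\sigma/\tau)\,D$.*

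*Proof.* With $t_-=\min(\sigma,\tau)$ and $t_+=\max(\sigma,\tau)$, we have $\alpha D=w^2+2t_-w\dot w+t_-t_+\dot w^2$. Hence
$$\alpha D\ge(w+t_-\dot w)^2,\qquad \alpha D\ge\frac{t_-}{t_+}(w+t_+\dot w)^2 .$$
The two brackets are $a$ and $\alpha u$ if $\sigma\le\tau$, and $\alpha u$ and $a$ otherwise. ∎

## III. Power System Model

### A. Small-Signal Network Dynamics

We consider a balanced connected network of RL lines with susceptances $b_{ij}$ and a uniform R/X ratio $\rho>0$. Some buses carry a converter, and the others are passive. Time is measured in units of $1/\omega_0$, where $\omega_0$ is the nominal angular frequency. We linearize at unit voltages and zero power flow. This point is an equilibrium of every configuration, so an event does not itself disturb the system.

Let $\delta,v\in\mathbb R^n$ be the deviations of the bus angles and voltage magnitudes, and let $\omega=\dot\delta$. Write the current in line $ij$ as $b_{ij}(\psi_i-\psi_j)$, with bus fluxes $\psi=\phi-\mathrm j\chi$. Any additional circulating current decays on its own and does not reach the converters. The line equations become
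$$\dot\phi=v-\rho\phi-\chi,\qquad \dot\chi=\phi-\rho\chi-\delta,\qquad p=B\phi,\qquad q=B\chi, \tag{1}$$
where $p,q$ are the power injections. At each bus, the transfer matrix from $(\delta_i,v_i)$ to $(\phi_i,\chi_i)$ is
$$M(s)=g(s)\begin{bmatrix}1&s+\rho\\-(s+\rho)&1\end{bmatrix},\qquad g(s)=\frac1{1+(s+\rho)^2}. \tag{2}$$
This is the line model of [1] before its off-diagonal entries are approximated. We put $g_0=g(0)$.

**Definition 1 (Quasi-Stationary Model).** The *decoupled quasi-stationary model* replaces (1) by $p=g_0B\delta$ and $q=g_0Bv$. It is called Network-Simplification Level 2 in [1].

### B. Grid-Forming Converter Dynamics

As in [1], inner control loops are ideal, and a connected converter obeys
$$\dot\delta_i=\omega_i,\qquad \tau_{\mathrm p,i}\dot\omega_i=-\omega_i-\alpha_{\mathrm p,i}\frac{p_i}{b_i},\qquad \tau_{\mathrm q,i}\dot v_i=-v_i-\alpha_{\mathrm q,i}\frac{q_i}{b_i}. \tag{3}$$
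Here $\alpha_{\mathrm p,i}$ and $\alpha_{\mathrm q,i}$ are the per-unit droop gains multiplied by the self susceptance $b_i$.

**Definition 2 (Tuning Rule).** A *tuning* is a vector $\theta=(\alpha_{\mathrm p},\alpha_{\mathrm q},\tau_{\mathrm p},\tau_{\mathrm q})\in\mathbb R^4_{>0}$. Its *filter pair* is $(\tau_{\mathrm p},\tau_{\mathrm q})$. A *rule* is any set of tunings, and may depend on $\rho$.

The conditions of [1, Thm. 2] define a rule. They remain satisfied when passive buses are eliminated, since this only lowers $b_i$.

### C. Disconnection and Reconnection

A *configuration* is the nonempty set $S$ of buses whose converter is connected. No current is injected elsewhere, so $\phi,\chi\in\mathcal H_S$. By (1), the vectors $\delta,\omega,v$ lie in $\mathcal H_S$ as well. This is Kron reduction in the time domain [19].

An *event* disconnects or connects one converter. If $S$ is the new configuration, then
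$$(\delta,\omega,v,\phi,\chi)^+=(\Pi_S\delta,\Pi_S\omega,\Pi_Sv,\Pi_S\phi,\Pi_S\chi). \tag{4}$$
For a disconnection, (4) describes an ideal breaker. Controller states and fluxes are continuous at the remaining converters, and Kirchhoff's current law fixes the other entries.

For a connection, nothing jumps. The converter closes at zero current, with its three states in (3) equal to the angle, frequency and voltage magnitude of its bus. We call this *direct synchronization*. It is the only way in which the controller (3) can match all three quantities.

A *schedule* is a sequence of events with finitely many in each bounded interval. It has *dwell time* $T$ if consecutive events are at least $T$ apart. We measure the deviation from synchronous operation by
$$\mathcal E=|B\delta|+|\omega|+|v|+|p|+|q|. \tag{5}$$

**Definition 3 (Safe Rule).** A rule is *safe* if, under direct synchronization, $\mathcal E(t)$ is bounded for every network whose converters obey the rule, every schedule, and every initial state.

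## IV. Decentralized Stability Conditions and Their Limits

### A. Decentralized Stability Conditions

We first describe an alternative to direct synchronization.

**Definition 4 (Common Release).** Fix $\sigma_{\mathrm p},\sigma_{\mathrm q}>0$ for the whole system. Each connected converter applies $\omega_i=\omega_i^{\mathrm d}+\omega_i^{\mathrm s}$ and $v_i=v_i^{\mathrm d}+v_i^{\mathrm s}$. The droop states $\omega_i^{\mathrm d},v_i^{\mathrm d}$ obey the two filter equations in (3), and the offsets obey
$$\sigma_{\mathrm p}\dot\omega_i^{\mathrm s}=-\omega_i^{\mathrm s},\qquad\sigma_{\mathrm q}\dot v_i^{\mathrm s}=-v_i^{\mathrm s}. \tag{6}$$
At connection, the droop states start at zero and the offsets start at the bus values. We set the droop states to zero off $S$ and add $|\omega^{\mathrm d}|+|v^{\mathrm d}|$ to (5).

The event map (4) is unchanged. So is the transfer matrix of each converter, because the network does not excite the offsets between events. If all filter pairs equal $(\sigma_{\mathrm p},\sigma_{\mathrm q})$, common release and direct synchronization give the same bus trajectories.

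For converter $i$, define
$$\begin{aligned}\overline\alpha_i&=\alpha_{\mathrm p,i}\max(1,\sigma_{\mathrm p}/\tau_{\mathrm p,i}),&\overline\beta_i&=\alpha_{\mathrm q,i}/\min(\sigma_{\mathrm q},\tau_{\mathrm q,i}),\\ \underline\alpha_i&=\alpha_{\mathrm p,i}\min(1,\sigma_{\mathrm p}/\tau_{\mathrm p,i}),&\underline\beta_i&=\alpha_{\mathrm q,i}/\max(\sigma_{\mathrm q},\tau_{\mathrm q,i}).\end{aligned}$$
Our conditions are
$$m_{\mathrm p,i}:=1-2\overline\alpha_i(\sigma_{\mathrm p}+1/\rho)>0, \tag{7a}$$
$$m_{\mathrm q,i}:=1-2\overline\beta_i/\rho>0, \tag{7b}$$
$$\rho\left(\sqrt{\overline\alpha_i/\underline\beta_i}+\sqrt{\overline\beta_i/\underline\alpha_i}\right)<2\sqrt{m_{\mathrm p,i}m_{\mathrm q,i}}. \tag{7c}$$
The first two bound the gains, and the third restricts their ratio. Small gains in a suitable ratio satisfy (7) whenever
$$\rho^4\,\frac{\overline\alpha_i}{\underline\alpha_i}\,\frac{\overline\beta_i}{\underline\beta_i}<1. \tag{8}$$
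The left side of (8) depends only on $\rho$ and the time constants. For small $\rho$, it leaves a wide choice of filters.

### B. Main Results

**Theorem 1 (Two Filter Pairs Suffice for Instability).** *Let $\rho>0$ and $T>0$, and let $\theta,\theta'$ be any two tunings with different filter pairs. There are*

- *a radial network in which one converter has tuning $\theta'$ and all others have tuning $\theta$, and*
- *a periodic schedule with dwell time $T$, in which each converter is disconnected and connected at most once per period,*

*such that (1), (3), (4) has a solution whose deviation $\mathcal E$ grows exponentially with the number of periods.*

**Theorem 2 (Stability under Arbitrary Switching).** *Consider a network (1) in which every converter uses common release and satisfies (7). There are $C,\lambda>0$ such that $\mathcal E(t)\le Ce^{-\lambda t}\mathcal E(0)$ for every schedule and every initial state. The constants may depend on the network and the tunings.*

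**Corollary 1 (Admissible Filters).** *Let $0<\rho<1$. A nonempty set of filter pairs is the set of filter pairs of some safe rule if and only if it has exactly one element.*

*Proof.* Necessity is Theorem 1. For sufficiency, let $(\sigma_{\mathrm p},\sigma_{\mathrm q})$ be the given pair. Then (8) holds, so some tunings with this pair satisfy (7). They form a safe rule by Theorem 2. ∎

**Theorem 3 (Quasi-Stationary Model).** *Consider the model of Definition 1. Let $\hat\alpha>0$, let $\mathcal T\subset\mathbb R_{>0}$ have at least two elements, and put $\hat\tau=\sup\mathcal T$. The rule $\{\theta:\alpha_{\mathrm p}\le\hat\alpha,\ \tau_{\mathrm p}\in\mathcal T\}$ is safe if and only if*
$$4\hat\alpha\hat\tau\le1+\rho^2. \tag{9}$$
*If (9) fails, then for every $T>0$ exponential growth occurs on some radial network under a periodic schedule with dwell time $T$.*

Condition (9) says that $\hat\tau s^2+s+g_0\hat\alpha$ has real roots. Thus the decoupled model predicts that small gains make heterogeneous filters safe. Theorem 1 shows that this prediction fails for the coupled model (1). Theorem 3 is proved in Appendix I.

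**Remark 1 (Scope).** Theorem 1 does not contradict [1, Thm. 2], which concerns a fixed configuration. It limits what a network-independent certificate can promise, and it is not a prediction for typical grids. The constructed network can be very large, its susceptances decrease geometrically, and only one converter is connected during part of the period. For a given network with exponentially stable configurations, a long enough dwell time restores stability [13]. Theorem 1 shows that no such time can be computed from $\rho$ and the tunings alone.

### C. Proof of Theorem 1

The construction is a feedback loop. An angle step travels from the strong end of a feeder to the weak end and grows at each of $m$ stages. It is then returned to the strong end with an attenuation that does not depend on $m$. The growth comes from the coupling in (2), and the return uses the mismatch of the filters.

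#### I. The feeder and its limit

Write the state of a bus as $x=(\delta,\omega,v,\phi,\chi)\in\mathbb R^5$. For the tuning $\theta$, define
$$\begin{aligned}Ax&=(\omega,\ -\omega/\tau_{\mathrm p},\ -v/\tau_{\mathrm q},\ v-\rho\phi-\chi,\ \phi-\rho\chi-\delta),\\ Gx&=(0,\ \alpha_{\mathrm p}\phi/\tau_{\mathrm p},\ \alpha_{\mathrm q}\chi/\tau_{\mathrm q},\ 0,\ 0),\\ r&=(1,0,0,g_0,-\rho g_0),\qquad \xi(x)=\delta+\tau_{\mathrm p}\omega .\end{aligned}$$
The eigenvalues of $A$ are $0$, $-1/\tau_{\mathrm p}$, $-1/\tau_{\mathrm q}$ and $-\rho\pm\mathrm j$. Also $Ar=0$, $\xi(Ax)=0$ and $\xi(r)=1$. Hence
$$e^{At}x\to\xi(x)\,r\quad\text{as }t\to\infty. \tag{10}$$
In $A-cG$, the zero eigenvalue moves to $-c\,\xi(Gr)+O(c^2)=-c\alpha_{\mathrm p}g_0+O(c^2)$. We fix $c\in(0,1)$ such that $A-cG$ is Hurwitz.

Take a path of passive feeder buses $0,\dots,N$, where the line between $i-1$ and $i$ has susceptance $\varepsilon^i$ with $0<\varepsilon<1$. Attach converter $i$ to feeder bus $i$ by a line of susceptance $\varepsilon^i(1-c_i)/c_i$. We call converter $i$ a *follower* if $c_i=c$ and a *holder* if $c_i=\varepsilon$. Smaller indices are called upstream.

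Let $x_i$ and $y_i$ be the states of converter bus $i$ and feeder bus $i$. A connected converter with tuning $\theta$ obeys $\dot x_i=Ax_i+G(y_i-x_i)$. For tuning $\theta'$, the corresponding matrices are $A',G'$, and $A'r=0$. A disconnected converter has $x_i=y_i$. With $y_{-1}:=y_0$ and $y_{N+1}:=y_N$, the current law at feeder bus $i$ gives
$$y_i=\begin{cases}c_iy_{i-1}+(1-c_i)x_i+c_i\varepsilon(y_{i+1}-y_i),&i\in S,\\ y_{i-1}+\varepsilon(y_{i+1}-y_i),&i\notin S.\end{cases} \tag{11}$$
If $i_0=\min S$, no current flows upstream of $i_0$, so $y_{-1}=\dots=y_{i_0}$. By Lemma 1(i), $|y_i|\le\max_{k\in S}|x_k|$, so the terms with a factor $\varepsilon$ vanish as $\varepsilon\to0$. All flow and event matrices, acting on $(x_i)_{i\in S}$, therefore converge to those of the following *limit model*:

- The first connected converter and every connected holder obey $\dot x_i=Ax_i$ (or $A'x_i$), with $y_i=x_i$.
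- Every other connected follower obeys
$$\dot x_i=Ax_i+cG(y_{i-1}-x_i),\qquad y_i=cy_{i-1}+(1-c)x_i. \tag{12}$$
- A disconnected converter has $y_i=y_{i-1}$ if $i>i_0$, and $y_i=x_{i_0}$ if $i<i_0$. It connects with $x_i=y_i$.

Each configuration of the limit model is a cascade. By (10) and the Hurwitz property, all its solutions converge. The instruction "wait for rest" will mean that we pass to this limit. Step V makes all waits finite.

#### II. A chain of followers undershoots arbitrarily late

Let $x_k^*,y_k^*$, $k\ge1$, solve (12) with $x_k^*(0)=0$ and $y_0^*\equiv r$. Define the step responses
$$h_k(t)=\xi(y_k^*(t))\ \text{ for }t\ge0,\qquad h_k(t)=0\ \text{ for }t<0 .$$
Since $y_k^*(t)\to r$, we have $h_k(t)\to1$ as $t\to\infty$.

**Lemma 3.** *There are $\ell\ge1$ and $t'\ge T$ with $h_\ell(t')<0$.*

*Proof.* Put
$$K_{\mathrm p}=\frac{c\alpha_{\mathrm p}}{s(\tau_{\mathrm p}s+1)},\qquad K_{\mathrm q}=\frac{c\alpha_{\mathrm q}}{\tau_{\mathrm q}s+1},\qquad L=M\,\mathrm{diag}(K_{\mathrm p},K_{\mathrm q}).$$
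Let $\eta_k$ and $w_k$ be the $(\phi,\chi)$-parts of $\hat y_k^*$ and of $\hat y_{k-1}^*-\hat x_k^*$. By (2) and (12), the $(\phi,\chi)$-part of $\hat x_k^*$ is $Lw_k$. Hence
$$w_k=(I+L)^{-1}\eta_{k-1},\qquad \eta_k=W\eta_{k-1},\qquad W=(cI+L)(I+L)^{-1},$$
with $\eta_0=g_0s^{-1}(1,-\rho)^\top$. Applying $\xi$ to (12) gives
$$\xi(\hat x_k^*)=\frac{c\alpha_{\mathrm p}}s\begin{bmatrix}1&0\end{bmatrix}(I+L)^{-1}W^{k-1}\eta_0,\qquad \hat h_k=c\hat h_{k-1}+(1-c)\,\xi(\hat x_k^*). \tag{13}$$

For real $s>0$, we have $\operatorname{tr}L=g(K_{\mathrm p}+K_{\mathrm q})>0$ and $\det L=gK_{\mathrm p}K_{\mathrm q}$. As $s\to\infty$, $(\operatorname{tr}L)^2$ is of order $s^{-6}$ and $\det L$ is of order $s^{-5}$. We can thus fix a real $s>0$ at which $L$ has nonreal eigenvalues $\lambda,\bar\lambda$ with $\operatorname{Re}\lambda>0$. Then $W$ has the nonreal eigenvalues $\mu=(c+\lambda)/(1+\lambda)$ and $\bar\mu$. Moreover $|\mu|>c$, because
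$$|c+\lambda|^2-c^2|1+\lambda|^2=2c(1-c)\operatorname{Re}\lambda+(1-c^2)|\lambda|^2>0 .$$

The real matrix $W$ has no real eigenvector, so $\eta_0$ and $W\eta_0$ span $\mathbb R^2$. The sequence $\xi(\hat x_k^*(s))$ is therefore not identically zero. Solving (13) yields
$$\hat h_k(s)=\gamma_0c^k+\operatorname{Re}(\gamma\mu^k)\qquad\text{with }\gamma\ne0 .$$
The bounded sequence $\operatorname{Re}(\gamma\mu^k)/|\mu|^k$ has Cesàro mean $0$ and Cesàro mean square $|\gamma|^2/2$. Its lower limit is thus negative, and
$$\liminf_{k\to\infty}\ \hat h_k(s)/|\mu|^k<0. \tag{14}$$

It remains to show that the interval $[0,T]$ does not account for (14). The signal $x_k^*$ is the convolution of $y_{k-1}^*$ with the kernel $e^{(A-cG)t}cG$, whose norm is at most some $C_0$. For every $\nu>0$, (12) then gives
$$\sup_{t\ge0}e^{-\nu t}|y_k^*(t)|\le(c+C_0/\nu)^k|r| .$$
Choose $\nu$ with $c+C_0/\nu<|\mu|$. Then $\int_0^Te^{-st}h_k(t)\,dt=o(|\mu|^k)$. By (14), $\int_T^\infty e^{-st}h_\ell(t)\,dt<0$ for some $\ell$. ∎

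Since $h_\ell(t)\to1$, we can choose $t''\ge t'+T$ such that
$$\Lambda:=h_\ell(t'')-h_\ell(t')>1. \tag{15}$$

#### III. The amplifier

For an integer $m$ chosen in Step V, place the converters along the feeder in the order
$$\mathsf O,\ \mathsf X,\ \mathsf F,\ \mathsf P_0,\ \mathsf Q_0,\quad \big(\ell\text{ followers},\ \mathsf P_k,\ \mathsf Q_k\big)_{k=1,\dots,m},\quad \mathsf Z .$$
The converters $\mathsf O,\mathsf X,\mathsf P_k,\mathsf Q_k$ are holders, and $\mathsf F,\mathsf Z$ are followers. Only $\mathsf X$ has tuning $\theta'$.

The initial configuration $S_0$ consists of $\mathsf O,\mathsf P_0,\mathsf Q_0$ and all followers. In the initial state $x^0$, the converters $\mathsf O,\mathsf F,\mathsf P_0$ are at $0$ and the other connected converters are at $r$. This is a rest state of the limit model.

We say that there is a *step of height $\Delta$ at stage $k$* if:

- the system is at rest and all followers are connected;
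- $\mathsf P_k,\mathsf Q_k$ are connected and all holders downstream of them are disconnected;
- $\delta_{\mathsf Q_k}-\delta_{\mathsf P_k}=\Delta$.

All buses downstream of $\mathsf Q_k$ then share its state. The state $x^0$ has a step of height $1$ at stage $0$.

Suppose that there is a step of height $\Delta$ at stage $k-1$, and let $\delta^\circ$ be the angle of $\mathsf Q_{k-1}$. Disconnect $\mathsf Q_{k-1}$ at time $0$, connect $\mathsf Q_k$ at time $t'$, connect $\mathsf P_k$ at time $t''$, and wait for rest.

At time $0$, the input of the $\ell$ followers jumps from $\delta^\circ r$ to $(\delta^\circ-\Delta)r$. Their last feeder bus therefore has the state $\delta^\circ r-\Delta y_\ell^*(t)$. The two holders copy this state at the times $t'$ and $t''$. By (10), they come to rest at the angles
$$\delta_{\mathsf Q_k}=\delta^\circ-\Delta h_\ell(t'),\qquad \delta_{\mathsf P_k}=\delta^\circ-\Delta h_\ell(t'').$$
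This is a step of height $\Lambda\Delta$ at stage $k$. Starting from $x^0$, we reach a step of height $\Delta=\Lambda^m$ at stage $m$.

#### IV. The return path

The frequency and voltage components $\omega_1^*,v_1^*$ of $x_1^*$ are analytic. Their initial slopes are $c\alpha_{\mathrm p}g_0/\tau_{\mathrm p}\ne0$ and $-c\alpha_{\mathrm q}\rho g_0/\tau_{\mathrm q}\ne0$. Fix $t_1\ge T$ at which both are nonzero.

First disconnect, at intervals $T$, all connected converters except $\mathsf P_m,\mathsf Q_m,\mathsf Z$. These three are not affected. Then disconnect $\mathsf Q_m$, and after a further time $t_1$ disconnect $\mathsf P_m$. Now only $\mathsf Z$ is connected, and every bus has its frequency $-\Delta\omega_1^*(t_1)$ and its voltage deviation $-\Delta v_1^*(t_1)$.

Next connect $\mathsf O$, $\mathsf F$ and $\mathsf X$, in this order and at intervals $T$. Until $\mathsf X$ connects, all buses share one state, which obeys $\dot x=Ax$. Restart the clock when $\mathsf X$ connects. At that moment $(\omega,v)=\Delta(\omega^\circ,v^\circ)$ at every bus, where
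$$\omega^\circ=-\omega_1^*(t_1)e^{-3T/\tau_{\mathrm p}}\ne0,\qquad v^\circ=-v_1^*(t_1)e^{-3T/\tau_{\mathrm q}}\ne0 .$$

Let a tilde denote the difference from $x_{\mathsf O}$. All differences start at zero, and
$$\tilde\omega_{\mathsf X}=\Delta\omega^\circ\big(e^{-t/\tau_{\mathrm p}'}-e^{-t/\tau_{\mathrm p}}\big),\qquad \tilde v_{\mathsf X}=\Delta v^\circ\big(e^{-t/\tau_{\mathrm q}'}-e^{-t/\tau_{\mathrm q}}\big).$$
These two signals determine $\tilde x_{\mathsf X}$. The pair $\tilde x_{\mathsf F},\tilde y_{\mathsf F}$ obeys (12) with input $\tilde x_{\mathsf X}$. Hence
$$\xi(\tilde y_{\mathsf F}(t))=\Delta\,\kappa(t)$$
for an analytic function $\kappa$ that depends on neither $m$ nor $\Delta$. We check that $\kappa\not\equiv0$.

*Case $\tau_{\mathrm p}'\ne\tau_{\mathrm p}$.* Both $\tilde x_{\mathsf X}$ and $\tilde y_{\mathsf F}$ converge to $\Delta\omega^\circ(\tau_{\mathrm p}'-\tau_{\mathrm p})r$. Thus $\kappa(t)\to\omega^\circ(\tau_{\mathrm p}'-\tau_{\mathrm p})\ne0$.

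*Case $\tau_{\mathrm p}'=\tau_{\mathrm p}$.* Then $\tilde\delta_{\mathsf X}=\tilde\omega_{\mathsf X}=0$, and $d:=v^\circ(1/\tau_{\mathrm q}-1/\tau_{\mathrm q}')\ne0$. By (1), $\tilde\phi_{\mathsf X}=\Delta d\,t^2/2+O(t^3)$ and $\tilde\chi_{\mathsf X}=O(t^3)$, so $\tilde x_{\mathsf F}=O(t^3)$. Since $\frac d{dt}\xi(\tilde x_{\mathsf F})=c\alpha_{\mathrm p}(\tilde\phi_{\mathsf X}-\tilde\phi_{\mathsf F})$, we get $\kappa(t)=(1-c)c\alpha_{\mathrm p}d\,t^3/6+O(t^4)$.

Fix $t_2\ge T$ with $\kappa(t_2)\ne0$. Connect $\mathsf Q_0$ at time $t_2$ and wait for rest. Since $\mathsf Q_0$ copies $y_{\mathsf F}$, (10) gives $\delta_{\mathsf Q_0}-\delta_{\mathsf O}=\kappa(t_2)\Delta$. Disconnect $\mathsf X$ and wait for rest, so that $\mathsf F$ returns to the state of $\mathsf O$. Finally connect $\mathsf P_0$ and the remaining followers at intervals $T$, and wait another time $T$.

The configuration is again $S_0$. Up to a common multiple of $r$ at all converters, the state is $\kappa(t_2)\Lambda^m x^0$.

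#### V. Return to the physical network

The state that equals $r$ at every converter is fixed by all flows and events. The period map of the limit model therefore has the eigenvalue $\kappa(t_2)\Lambda^m$. By (15), we can fix $m$ such that its modulus exceeds $1$.

The period map is a product of finitely many matrices, and the spectral radius is continuous. First replace each wait for rest by a long finite wait of length at least $T$. Then, with the schedule fixed, choose $\varepsilon>0$ small. The period map of (1), (3), (4) still has an eigenvalue outside the closed unit disk.

The states with $\mathcal E=0$ form an invariant subspace on which all solutions are bounded. The eigenvalue thus belongs to the quotient by this subspace, on which $\mathcal E$ is a norm. Hence $\mathcal E$ grows exponentially along some real solution. The dwell time and the number of events per converter can be read off from Steps III and IV. ∎

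**Remark 2 (Identical Feeder Lines).** The geometric grading can be removed if groups of converters may switch together. Take $\varepsilon=1/K$ with $K$ an integer. Use $K^{N-i}$ copies of feeder bus $i$, arranged as a $K$-ary tree with unit susceptances and root $N$. Attach a converter to each copy by a line of susceptance $K(1-c_i)/c_i$. States that agree on all copies satisfy (11), so this network diverges too.

### D. Proof of Theorem 2

#### I. A storage function that does not increase at events

Define $z_1=v-\rho\phi-\chi$ and $z_2=\delta-\phi+\rho\chi$. By (1),
$$\dot z_1=-\rho z_1+z_2+\dot v,\qquad\dot z_2=-z_1-\rho z_2+\omega. \tag{16}$$
Let
$$2V_0=\|\delta+\sigma_{\mathrm p}\omega\|^2+\|z_1\|^2+\|z_2\|^2+\Big(\sigma_{\mathrm p}^2+\frac{\sigma_{\mathrm p}}\rho\Big)\|\omega\|^2+\Big(1+\frac1{\rho\sigma_{\mathrm q}}\Big)\|v\|^2,$$
$$V=V_0+\sum_{i\in S}b_i\left(\frac{|\tau_{\mathrm p,i}-\sigma_{\mathrm p}|}{2\alpha_{\mathrm p,i}}(\omega_i^{\mathrm d})^2+\frac{|\tau_{\mathrm q,i}-\sigma_{\mathrm q}|}{2\alpha_{\mathrm q,i}\sigma_{\mathrm q}}(v_i^{\mathrm d})^2\right).$$
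Each vector in $V_0$ is a combination of $\delta,\omega,v,\phi,\chi$ with coefficients that are the same at all buses. An event thus replaces it by its image under $\Pi_S$, and $V_0$ does not increase by Lemma 1(ii). A disconnection removes a nonnegative term from the sum in $V$, and a connection adds a zero term. So $V$ does not increase at events.

#### II. The network inequality

Between events, put $a=\omega+\sigma_{\mathrm p}\dot\omega$ and $f=\dot v+v/\sigma_{\mathrm q}$. Both vectors lie in $\mathcal H_S$. We have
$$\begin{aligned}\tfrac d{dt}\tfrac12\big(\|\delta+\sigma_{\mathrm p}\omega\|^2+\sigma_{\mathrm p}^2\|\omega\|^2\big)&=\langle a,\delta\rangle+\sigma_{\mathrm p}\big(2\langle a,\omega\rangle-\|\omega\|^2\big)\le\langle a,\delta\rangle+\sigma_{\mathrm p}\|a\|^2,\\ \tfrac d{dt}\tfrac12\|v\|^2&\le\langle f,v\rangle,\\ \tfrac d{dt}\tfrac12\big(\|z_1\|^2+\|z_2\|^2\big)&=\langle z_1,\dot v\rangle+\langle z_2,\omega\rangle-\rho\|z_1\|^2-\rho\|z_2\|^2,\\ \tfrac d{dt}\tfrac1{2\rho}\big(\sigma_{\mathrm p}\|\omega\|^2+\|v\|^2/\sigma_{\mathrm q}\big)&\le\tfrac1{2\rho}\big(\|a\|^2-\|\omega\|^2+\|f\|^2-\|\dot v\|^2\big).\end{aligned}$$
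The last line follows by expanding $\|a\|^2$ and $\|f\|^2$. Add the four lines and substitute $\delta=\phi-\rho\chi+z_2$ and $v=\chi+\rho\phi+z_1$. Then use
$$\langle z_2,a+\omega\rangle-\rho\|z_2\|^2\le\tfrac1{2\rho}\big(\|a\|^2+\|\omega\|^2\big)$$
and the same bound for $z_1,f,\dot v$. This gives
$$\dot V_0\le\langle a,\phi-\rho\chi\rangle+\langle f,\chi+\rho\phi\rangle+\Big(\sigma_{\mathrm p}+\frac1\rho\Big)\|a\|^2+\frac1\rho\|f\|^2 .$$
The injections $p=B\phi$ and $q=B\chi$ vanish off $S$. With Lemma 1(iii), we obtain
$$\dot V_0\le\sum_{i\in S}\Big[a_ip_i+f_iq_i+\rho(f_ip_i-a_iq_i)+2b_i\Big(\sigma_{\mathrm p}+\frac1\rho\Big)a_i^2+\frac{2b_i}\rho f_i^2\Big]. \tag{17}$$

#### III. The device inequalities

By (6), the offsets cancel in $a_i$ and $f_i$, so
$$a_i=\omega_i^{\mathrm d}+\sigma_{\mathrm p}\dot\omega_i^{\mathrm d},\qquad \sigma_{\mathrm q}f_i=v_i^{\mathrm d}+\sigma_{\mathrm q}\dot v_i^{\mathrm d}.$$
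Apply Lemma 2 to the two droop filters, with inputs $-p_i/b_i$ and $-q_i/b_i$. Call the resulting quantities $D_{\mathrm p,i}$ and $\sigma_{\mathrm q}D_{\mathrm q,i}$. Then
$$a_i^2\le\overline\alpha_iD_{\mathrm p,i},\quad \underline\alpha_i\frac{p_i^2}{b_i^2}\le D_{\mathrm p,i},\quad f_i^2\le\overline\beta_iD_{\mathrm q,i},\quad \underline\beta_i\frac{q_i^2}{b_i^2}\le D_{\mathrm q,i}. \tag{18}$$
The derivative of the $i$th term of the sum in $V$ is $-a_ip_i-f_iq_i-b_i(D_{\mathrm p,i}+D_{\mathrm q,i})$. Let $\Gamma_i$ denote the left side of (7c). From (17) and (18),
$$\dot V\le-\sum_{i\in S}b_i\Big(m_{\mathrm p,i}D_{\mathrm p,i}+m_{\mathrm q,i}D_{\mathrm q,i}-\Gamma_i\sqrt{D_{\mathrm p,i}D_{\mathrm q,i}}\Big).$$
By (7), each bracket is a positive definite form in $\sqrt{D_{\mathrm p,i}}$ and $\sqrt{D_{\mathrm q,i}}$. Using (18) and Lemma 1(i), we find $\eta>0$, independent of $S$, such that
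$$\dot V\le-\eta\big(|p|^2+|q|^2+|a|^2+|f|^2\big). \tag{19}$$

#### IV. Exponential decay

Fix $t_0$. All bounds below hold on $[t_0,\infty)$ and are multiples of $\mathcal E(t_0)$, with constants independent of $t_0$ and of the schedule.

Since $V$ is nonincreasing, $B\delta$, $p$ and $q$ are bounded. By (19), $p,q,a,f$ are bounded in $L_2$. The norm $|\omega|$ does not increase at events by Lemma 1(i), and $\sigma_{\mathrm p}\dot\omega=a-\omega$ between events. So $\omega$ is bounded in $L_\infty$ and $L_2$. The same argument applies to $v$, which is driven by $f$, and to the droop states, which are driven by $p,q$. By (16), it also applies to $(\|z_1\|^2+\|z_2\|^2)^{1/2}$. Finally, $B\delta=p-\rho q+Bz_2$ is bounded in $L_2$.

Thus there is $C_1$ such that, for every $t_0$,
$$\sup_{t\ge t_0}\mathcal E(t)\le C_1\mathcal E(t_0),\qquad\int_{t_0}^\infty\mathcal E^2\,dt\le C_1^2\mathcal E(t_0)^2 .$$
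As in Datko's argument [20], these bounds give
$$(t-t_0)\,\mathcal E(t)^2\le C_1^2\int_{t_0}^t\mathcal E^2\,dt\le C_1^4\,\mathcal E(t_0)^2.$$
So $\mathcal E$ at least halves over every interval of length $4C_1^4$. ∎

## V. Case Studies

Both case studies are analytic and use no simulation.

### A. Case Study I: A Ten Percent Filter Mismatch

Two converters in the three-bus study of [1] have droop gains $0.003$ and $0.01$ pu, self susceptance $5$ pu, and filter time constants of 100 ms. The network has $\rho=0.05$ at 50 Hz. In our units, this is
$$\theta=(0.015,\ 0.05,\ 10\pi,\ 10\pi).$$
Let $\theta'$ be the same tuning with a 110 ms active power filter. Both satisfy the conditions of [1]. With $\sigma_{\mathrm p}=2\pi$ (20 ms) and $\sigma_{\mathrm q}=10\pi$ (100 ms), both also satisfy (7):

| Tuning | $m_{\mathrm p}$ | $m_{\mathrm q}$ | Left side of (7c) | Right side of (7c) |
|---|---|---|---|---|
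| $\theta$ | 0.21 | 0.94 | 0.190 | 0.89 |
| $\theta'$ | 0.21 | 0.94 | 0.192 | 0.89 |

For networks built from these two tunings, three conclusions follow.

1. Every fixed configuration is exponentially stable. This is Theorem 2 with no events and zero offsets.
2. Under direct synchronization, some radial network diverges although events are at least one day apart (Theorem 1).
3. Under common release, every network is exponentially stable for every schedule (Theorem 2).

The converters in the last two statements have identical transfer matrices. No test based only on frequency responses can distinguish the two cases.

### B. Case Study II: Three Buses with Common Filters

For common filters, (7a) requires $\alpha_{\mathrm p}\tau_{\mathrm p}<1/2$, whereas [1] allows any virtual inertia. The next result shows that a bound on this product is needed. Its Hurwitz assumption says that the converter is stable against a stiff source.

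**Proposition 1.** *Let $\theta$ be a tuning for which $A-G$ is Hurwitz and*
$$\alpha_{\mathrm p}\tau_{\mathrm p}>60\big(1+(\rho+5/\tau_{\mathrm p})^2\big). \tag{20}$$
*Consider the path 1–2–3 with two equal lines. Let converter 1 have tuning $\theta$, and let converters 2 and 3 have the same filters and sufficiently small gains. Under direct synchronization, some periodic schedule that switches only converter 2 causes exponential growth.*

The proof is in Appendix II, where we also check that the conditions of [1] admit such tunings. Those conditions are therefore not safe even with common filters.

## VI. Conclusion

In the linearized droop model with dynamic lines, stability of every configuration does not imply stability under plug-and-play operation. With direct synchronization, no tuning rule that allows two filter pairs is safe, and no network-independent dwell time helps. Explicit local conditions become available once the filters, or the release of the synchronization offsets, are standardized. A grid code that is meant to cover switching with heterogeneous filters must therefore also specify how converters reconnect.

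Our positive results are restricted to zero power flow and a uniform R/X ratio. Their extension to loaded networks remains open, as does the smallest network size needed in Theorem 1.

## Appendix I: Proof of Theorem 3

*Sufficiency.* Assume (9), and put
$$\zeta=\delta+2\hat\tau\omega,\qquad \bar\delta_i=\frac1{b_i}\sum_{j\ne i}b_{ij}\delta_j,\qquad k_i=2\hat\tau g_0\alpha_{\mathrm p,i}\le\tfrac12 .$$
For $i\in S$, (3) becomes
$$2\hat\tau\dot\delta_i=\zeta_i-\delta_i,\qquad \tau_{\mathrm p,i}\dot\zeta_i=\Big(1-\frac{\tau_{\mathrm p,i}}{2\hat\tau}-k_i\Big)(\delta_i-\zeta_i)+k_i(\bar\delta_i-\zeta_i).$$
All coefficients are nonnegative, and $\bar\delta_i$ is a convex combination of the $\delta_j$, $j\in S$. The smallest interval containing all $\delta_i,\zeta_i$ with $i\in S$ therefore does not grow between events. By Lemma 1(i), it contains the values at all other buses, so it does not grow at events either. Hence $\delta$ and $\omega$ are bounded.

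With $\bar v_i$ defined like $\bar\delta_i$, we have $\tau_{\mathrm q,i}\dot v_i=-v_i+g_0\alpha_{\mathrm q,i}(\bar v_i-v_i)$. So $|v|$ is nonincreasing for the same reasons, and $\mathcal E$ is bounded.

*Necessity.* If (9) fails, choose $\tau_{\mathrm p}\in\mathcal T$ and $c\in(0,1)$ with $4cg_0\hat\alpha\tau_{\mathrm p}>1$. Let $\tau_{\mathrm p}'$ be another element of $\mathcal T$, give all converters the gain $\hat\alpha$, and take $v\equiv0$. We repeat Section IV-C with
$$x=(\delta,\omega),\quad Ax=(\omega,-\omega/\tau_{\mathrm p}),\quad Gx=(0,\ g_0\hat\alpha\delta/\tau_{\mathrm p}),\quad r=(1,0).$$
The matrix $A-cG$ is Hurwitz with nonreal eigenvalues, so Step I applies.

In place of Step II, note that $h_1-1=(1-c)\,\xi(x_1^*-r)$ is a nonzero damped sinusoid for $t\ge0$. Hence $h_1(t'')>1$ for some $t''\ge T$. Then (15) holds with $\ell=1$ and $t'=-T$. In Step III, this means that $\mathsf Q_k$ is connected a time $T$ before $\mathsf Q_{k-1}$ is disconnected. The formulas of that step are unchanged because $h_1(-T)=0$.

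Step IV needs only $\omega_1^*(t_1)\ne0$ and the case $\tau_{\mathrm p}'\ne\tau_{\mathrm p}$. Step V is unchanged. ∎

## Appendix II: Proof of Proposition 1

First set the gains of converters 2 and 3 to zero, and start from $(x_1,x_2,x_3)=(r,r,0)$. Disconnect converter 2. Then $x_2=x_1/2$ and $\dot x_1=(A-G/2)x_1$. Hence $x_1=r-x_1^*$, where $x_1^*$ is the step response of Section IV-C with $c=1/2$.

Reconnect converter 2 at time $t$ and wait for rest. By (10) and the Hurwitz property of $A-G$, the state converges to
$$\tfrac12\big(1-\xi(x_1^*(t))\big)\,(r,r,0).$$
Suppose that this factor has modulus at most $1$ for all $t\ge0$. Then $-1\le\xi(x_1^*)\le3$. Its Laplace transform converges for every $s>0$, is given by (13), and satisfies $s\,\xi(\hat x_1^*(s))\le3$.

On the other hand, with $u=s+\rho$, (13) gives
$$s\,\xi(\hat x_1^*(s))=\frac{\alpha_{\mathrm p}g_0}{2s}\cdot\frac{(1+K_{\mathrm q})(1+u\rho)+us}{(1+K_{\mathrm p})(1+K_{\mathrm q})+u^2}.$$
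Since $g_0(1+u\rho)\ge1$ and $K_{\mathrm q}\ge0$, this is at least
$$\frac{\alpha_{\mathrm p}}{2s(1+K_{\mathrm p}+u^2)}=\left(\frac{2s(1+u^2)}{\alpha_{\mathrm p}}+\frac1{\tau_{\mathrm p}s+1}\right)^{-1}.$$
At $s=5/\tau_{\mathrm p}$, the last expression exceeds $3$ by (20), a contradiction. So for some $t>0$ the period map has an eigenvalue of modulus greater than $1$. As in Step V, this persists for a finite wait and small positive gains, and $\mathcal E$ grows exponentially. ∎

To see that the conditions of [1] admit such tunings, first take $\alpha_{\mathrm q}=0$. The eigenvalues of $A-G$ are then $-1/\tau_{\mathrm q}$ and the zeros of $s(\tau_{\mathrm p}s+1)+\alpha_{\mathrm p}g(s)$. At $s=\mathrm j\Omega$, this function has imaginary part $\Omega\,(1-2\rho\alpha_{\mathrm p}|g(\mathrm j\Omega)|^2)$, and $|g(\mathrm j\Omega)|\le1/(2\rho)$. It is also nonzero at $s=0$. So no eigenvalue meets the imaginary axis for $0<\alpha_{\mathrm p}<2\rho$. Since $A-G$ is Hurwitz for small $\alpha_{\mathrm p}>0$, it is Hurwitz on this whole range, for every $\tau_{\mathrm p}$.

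The active power conditions of [1] hold for a fixed small $\alpha_{\mathrm p}$ and all large $\tau_{\mathrm p}$, so we can meet (20). A small enough $\alpha_{\mathrm q}>0$ then preserves the Hurwitz property and satisfies the reactive power conditions of [1].
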